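# The critical dwell time for stabilizing random switched linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how slowly a large random switched linear system may switch and still be stabilized by a time-dependent signal. Take a fixed number $N\ge3$ of symmetric continuous-time subsystems in dimension $d\to\infty$, with independent uniformly random eigenbases, on any strongly connected transition digraph. Suppose that their spectra have regular soft edges with spacing of order $d^{-1/p}$, where $p>1$. If the dwell time is $o(d^{1/p})$, then with probability tending to one the optimal growth rate equals the smallest normalized trace, and periodic signals with at most $2Nd^3$ switches per period approach it. If the dwell time is much larger than $d^{1/p}$, switching improves on the best single subsystem by only $o(1)$. For the Gaussian orthogonal ensemble the critical dwell time thus has order $d^{2/3}$. The formula for the optimal rate extends to nonsymmetric families in which only two subsystems are randomly rotated, under generic spectral assumptions and a diffuseness condition on a third. It can fail for families of two subsystems.

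## 1 Introduction

A switched linear system runs one of finitely many linear subsystems at a time, and a switching signal decides which. Two constraints on the signal are standard [10, 11]: a digraph lists the permitted transitions, and a dwell time bounds the length of each visit from below. We consider signals that depend on time alone and must drive every initial state to zero.

Kundu, Balachandran and Chatterjee [10] asked when such a signal exists, how to construct it, and how likely a system is to have one. Working in discrete time, they put Lyapunov weights on the digraph and look for a contractive cycle. For random weights with a favourable mean, they find one with probability tending to one as the number of stable outneighbours grows. Their criterion is only sufficient, and it requires a stable subsystem. Another usual criterion, a Hurwitz convex combination [17], relies on fast switching. The dwell time conditions of [18] allow all subsystems to be unstable, but are again sufficient conditions. These results do not say what the best signal achieves for a typical system.

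Here the matrices themselves are random, the dimension grows, and we optimize over all admissible signals. We work in continuous time; Remark 11 gives the consequence for finely sampled systems. The optimal growth rate lies between the smallest normalized trace and the growth rate of the best subsystem. We address two questions.

(a) When is the lower bound the true rate, and how can it be approached?

- We give a sufficient condition consisting of $d-1$ scalar sign tests on three subsystems in general position, and an algorithm that turns these tests into a signal (Theorem 4).

(b) Which bound is the truth for a random system?

- The lower bound is exact with high probability if three consecutive subsystems have generic spectra, the middle one is diffuse, and the outer two are randomly rotated. All other subsystems are arbitrary (Theorem 7). Two subsystems do not suffice in this generality (Example 14).
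- For a fixed number $N\ge3$ of randomly rotated symmetric subsystems with soft spectral edges, the rate moves from one bound to the other as the dwell time passes the reciprocal of the edge spacing (Theorem 10). This is our main result.

The deterministic part builds on known ideas. Negative trace is the criterion for stabilization by noise [1], where the designer may add suitable random terms to the dynamics. The averaging of exponents in Algorithm 3 is the mechanism of Bochi and Morris [3], who obtain the required alignment by perturbing the matrices. We obtain it by choosing switching times. That invariant subsets of Grassmannians, or cones in exterior powers, are the obstructions to controllability is due to San Martin and Tonelli [15] and to Castelani et al. [5]. See [2] for control sets under dwell time constraints, and [12] for Kalman controllability of random systems.

The main new task is to exclude all $d-1$ obstructions at once, with three subsystems and long dwell times. Integral geometry gives expected numbers of intersections with random Schubert varieties [4]. We need the probability of no intersection to be summably small, and prove such a bound for every curve of large diameter (Theorem 5).

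Section 2 formulates the problems, and §3 and §4 state their solutions. Examples are in §5, open questions in §6, and proofs in §7.

**Notation.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $s_1\ge s_2\ge\cdots$ for singular values, and $\hat k=\min(k,d-k)$. A nonzero decomposable vector of $\wedge^k\mathbb R^d$ also denotes the oriented plane that it spans. Matrices act on such vectors through $\wedge^k$. The pairing $\langle Y,X\rangle$ is $\det(Y^\top X)$ in terms of frames, extended bilinearly over $\mathbb C$. For planes with orthogonal projections $P_X,P_Y$ and principal angles $\theta_i$,
$$\operatorname{dist}(X,Y)^2=\tfrac12\|P_X-P_Y\|_F^2=\sum_i\sin^2\theta_i .$$
Positive constants $c,C$ may change from line to line. "With high probability" means with probability tending to one as $d\to\infty$.

## 2 Preliminaries

Let $A_1,\dots,A_N\in\mathbb R^{d\times d}$, $d\ge2$, and consider
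$$\dot x(t)=A_{\sigma(t)}x(t).\tag{1}$$

### 2.1 Properties of the family

A real matrix $A$ is *regular* if its eigenvalues are simple and only conjugate eigenvalues share a real part. Order them by decreasing real part. Fix $1\le k<d$ and put $\Lambda=\sum_{j\le k}\operatorname{Re}\lambda_j$. There are two cases as $t\to\infty$.

- $A$ has a *gap at $k$* if $\operatorname{Re}\lambda_k>\operatorname{Re}\lambda_{k+1}$. Then
$$e^{-t\Lambda}e^{tA}X\to\langle v_k(A),X\rangle\,u_k(A),\tag{2}$$
where $u_k(A)$ and $v_k(A)$ are real and span the leading invariant $k$-planes of $A$ and $A^\top$.
- Otherwise $A$ has a *pair at $k$*, and
$$e^{-t\Lambda}e^{tA}X=2\operatorname{Re}\big(e^{i\theta t}\langle\eta,X\rangle\,\omega\big)+o(1),\qquad\theta\ne0.\tag{3}$$
Here $\omega$ and $\eta$ are each the wedge of a real invariant $(k-1)$-plane with one complex eigenvector. Hence $u_k(A):=\operatorname{Re}\omega$ and $v_k(A):=\operatorname{Re}\eta$ are nonzero and decomposable.

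These formulas give the following.

**Fact 1.** Let $X,Y$ be real, with $\langle v_k(A),X\rangle\ne0$ and $\langle Y,u_k(A)\rangle\ne0$. Then $t\mapsto\langle Y,e^{tA}X\rangle$ is not identically zero. If $A$ has a pair at $k$, this function has arbitrarily large zeros.

### 2.2 Properties of the switching signal

The transition digraph on $\{1,\dots,N\}$ is strongly connected and has no loops. Except in Example 14 we take $N\ge3$. There is then a path on three distinct vertices, which we label $1\to2\to3$.

Fix a dwell time $\tau\ge0$. An *admissible* signal follows the edges, switches finitely often in bounded time, and stays longer than $\tau$ at each vertex it visits. A *timed walk* $W$ is a walk $i_1,\dots,i_n$ with durations $t_1,\dots,t_n>\tau$. It is *closed* if $(i_n,i_1)$ is an edge. Put
$$\Phi(W)=e^{t_nA_{i_n}}\cdots e^{t_1A_{i_1}},\qquad |W|=\sum_jt_j,\qquad \beta_\tau=\inf_{W\text{ closed}}\frac{\log\rho(\Phi(W))}{|W|},$$
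where $\rho$ is the spectral radius.

An admissible signal making (1) globally asymptotically stable exists if and only if $\beta_\tau<0$. Indeed, a closed timed walk with $\rho<1$ can be repeated. Conversely, a long initial segment of a stabilizing signal can be prolonged and closed in bounded extra time, which gives $\|\Phi(W)\|<1$.

Liouville's formula and one long visit to a single vertex give
$$\beta_{\rm vol}:=\min_i\frac{\operatorname{tr}A_i}{d}\ \le\ \beta_\tau\ \le\ \alpha:=\min_i\operatorname{Re}\lambda_1(A_i).\tag{4}$$

**Problem A.** Find a condition under which $\beta_\tau=\beta_{\rm vol}$, and construct signals approaching this rate.

**Problem B.** Determine $\beta_\tau$ for a large random system, and find the dwell time at which stabilizability is lost.

## 3 Solution A

Suppose that $A_1,A_2,A_3$ are regular. For $|I|=k$, let $x_I$ and $y_I$ be the wedges of the eigenvectors of $A_2$ and $A_2^\top$ indexed by $I$.

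**Definition 2.** The family is in *general position* if $\langle v_k(A_1),x_I\rangle\neq0$ and $\langle y_I,u_k(A_1)\rangle\ne0$ for all $1\le k<d$ and $|I|=k$. An index $k$ is *twisted* if one of $A_1,A_2,A_3$ has a pair at $k$, or if
$$f_k(t)=\langle v_k(A_3),e^{tA_2}u_k(A_1)\rangle$$
takes both signs on $(\tau,\infty)$.

For a closed timed walk $W$, let $\chi_1\ge\dots\ge\chi_d$ be the logarithms of the moduli of the eigenvalues of $\Phi(W)$, divided by $|W|$. Let $\bar\chi$ be their mean, and put
$$\Psi(W)=\sum_{k=1}^{d-1}\sum_{j\le k}(\chi_j-\bar\chi)=\frac12\sum_{k=1}^{d-1}k(d-k)(\chi_k-\chi_{k+1}).$$

**Algorithm 3** (exact real arithmetic, input $\varepsilon>0$).

*Step 1.* Choose a closed $W$ with $\bar\chi<\beta_{\rm vol}+\varepsilon$, by making a long visit to a subsystem of least trace.

*Step 2.* If $\chi_1-\bar\chi<\varepsilon$, stop. Otherwise choose $k$ maximizing $g=\chi_k-\chi_{k+1}$. Let $X,Y$ be the leading right and left eigenvectors of $\wedge^k\Phi(W)$. Find a closed $W'$ with the same first vertex and $\langle Y,\Phi(W')X\rangle=0$.

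*Step 3.* Replace $W$ by $W^nW'W^n$, with $n$ so large that $\Psi$ drops by at least $g/3$ and $\bar\chi<\beta_{\rm vol}+\varepsilon$ still holds. Return to Step 2.

**Theorem 4.** *Suppose that $A_1,A_2,A_3$ are regular, the family is in general position, and all indices $1\le k<d$ are twisted.*

*(i) Then $\beta_\tau=\beta_{\rm vol}$. Algorithm 3 stops with $\chi_1<\beta_{\rm vol}+2\varepsilon$ after at most $1+\frac14d^3\log^+(d^2\max_i\|A_i\|/\varepsilon)$ replacements.*

*(ii) Suppose also that all subsystems have real simple spectra, and that $f_1\cdots f_{d-1}$ has only simple real zeros. Then closed timed walks with at most $2Nd^3$ visits approach the rate $\beta_{\rm vol}$.*

## 4 Solution B

The sign tests are verified through the following estimate, whose constants are absolute.

**Theorem 5.** *Let $X(t)$ be a continuous path of oriented $k$-planes in $\mathbb R^d$ containing two points at distance at least $R$. Let $V$ be a uniformly random oriented $k$-plane. Then*
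$$\mathsf P\big(\langle V,X(\cdot)\rangle\text{ does not take both signs}\big)\le C\sqrt{\hat k}\,\exp(-cR^{2/5}).$$

From now on the matrices and the deterministic dwell time $\tau$ may depend on $d$.

**Definition 6.** A sequence of possibly random matrices $A$ is *$\tau$-diffuse* if it has the following two properties.

- **(D1)** There are constants $\delta\in(0,1)$ and $\kappa\ge1$ such that, with $m_k=\lceil\hat k^\delta\rceil$,
$$\lim_{K\to\infty}\liminf_{d\to\infty}\mathsf P\big(s_{k-m_k+1}(e^{\tau A})\le\kappa\,s_{k+m_k}(e^{\tau A})\text{ whenever }\hat k\ge K\big)=1.$$
- **(D2)** For each choice of sign, each $r\in\mathbb N$ and each $\varepsilon>0$, with high probability there are $t_1,\dots,t_r>\tau$ such that the matrices $B_j=e^{\pm t_jA}/\|e^{\pm t_jA}\|_F$ satisfy $\|B_j\|\le\varepsilon$ and $|\operatorname{tr}B_i^\top B_j|\le\varepsilon$ for $i\ne j$.

Condition (D1) is automatic when $\tau\|A\|$ is bounded. Example 13 gives large classes satisfying (D2).

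**Theorem 7.** *Let $A_1=O_1M_1O_1^\top$ and $A_3=O_3M_3O_3^\top$, where $O_1,O_3$ are independent Haar orthogonal matrices, independent of $(M_1,A_2,M_3)$. Suppose that $M_1,A_2,M_3$ are almost surely regular and that $A_2$ is $\tau$-diffuse. The remaining subsystems, their number, and the strongly connected digraph containing $1\to2\to3$ are arbitrary.*

*Then with high probability the hypotheses of Theorem 4(i) hold, so $\beta_\tau=\beta_{\rm vol}$. If all subsystems have real simple spectra, the hypotheses of Theorem 4(ii) also hold with high probability.*

For symmetric subsystems we can locate the dwell time at which this conclusion breaks down.

**Definition 8.** A sequence of random simple spectra $\lambda_1>\dots>\lambda_d$ has *edge exponent $p>1$* if there are $\delta\in(0,1)$ and a tight sequence of random variables $\Gamma\ge1$ such that, with $L=d^{1/p}$ and $m_k=\lceil\hat k^\delta\rceil$:

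- **(E1)** both $L(\lambda_1-\lambda_{1+j})$ and $L(\lambda_{d-j}-\lambda_d)$ lie in $[\Gamma^{-1}j^{1/p},\Gamma j^{1/p}]$ for $1\le j<d$;
- **(E2)** $L(\lambda_{k-m_k+1}-\lambda_{k+m_k})\le\Gamma$ for $1\le k<d$.

This property is unchanged by shifting the spectrum. We normalize the Gaussian orthogonal ensemble (GOE) to have density proportional to $e^{-d\operatorname{tr}H^2}$, so that its limiting spectrum is $[-1,1]$.

**Proposition 9.** *The GOE has edge exponent $3/2$. For $p>1$, independent eigenvalues with a common density comparable to $(1-x^2)^{p-1}$ on $[-1,1]$ have edge exponent $p$.*

**Theorem 10.** *Fix a strongly connected digraph on $N\ge3$ vertices. Let $A_i=O_i\operatorname{diag}(\lambda^i)O_i^\top$, where each spectrum $\lambda^i$ has edge exponent $p>1$, and the $O_i$ are independent Haar orthogonal matrices, independent of the spectra.*

*(i) If $\tau/d^{1/p}\to0$, then with high probability $\beta_\tau=\beta_{\rm vol}$, and periodic signals with at most $2Nd^3$ switches per period approach this rate.*

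*(ii) If $\tau/d^{1/p}\to\infty$, then with high probability*
$$\alpha-\frac{\log d}{\tau}\le\beta_\tau\le\alpha .$$

**Remark 11.** Suppose $\beta_\tau<0$, and round the durations of a stabilizing closed walk up to multiples of $h$. By continuity, for all small $h$ the discrete-time system $x(n+1)=e^{hA_{\sigma(n)}}x(n)$ is stabilizable with the same transitions and dwell time, loops now being allowed. How small $h$ must be depends on the realization, and we do not estimate it. If $\beta_\tau\ge0$, no sampling period works.

## 5 Examples

**Example 12.** Let $A_i=H_i-\gamma I$, with $N\ge3$ independent GOE matrices $H_i$ and $0<\gamma<1$. Then $\beta_{\rm vol}\to-\gamma$ and $\alpha\to1-\gamma$ in probability. Put $\tau^*=\sup\{\tau:\beta_\tau<0\}$. Since $\beta_\tau$ is nondecreasing in $\tau$, Theorem 10 gives
$$\lim_{K\to\infty}\liminf_{d\to\infty}\mathsf P\big(K^{-1}d^{2/3}\le\tau^*\le Kd^{2/3}\big)=1.$$

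With high probability every subsystem has a positive fraction of unstable eigenvalues, so the criterion of [10] does not apply to the sampled system. If $\gamma<N^{-1/2}$, then with high probability no convex combination is Hurwitz either. Indeed, $\sum a_iH_i$ is $\|a\|_2$ times a GOE matrix, and a finite net of the simplex makes the convergence of its largest eigenvalue uniform.

**Example 13.** Let $\tau$ be fixed and $\|A\|\le C$ with high probability. Then (D1) holds, and $\|B_j\|=O(d^{-1/2})$ at fixed times. Only the correlations in (D2) need checking.

Suppose that $A$ is normal and that the empirical law of the real parts of its eigenvalues converges to a law $\mu$ with no atom at either end of its support. Then $e^{\pm tx}/\|e^{\pm tx}\|_{L^2(\mu)}$ tends weakly to zero as $t\to\infty$. Widely separated fixed times therefore give (D2).

If instead $A$ has independent $N(0,1/d)$ entries, then $d^{-1}\operatorname{tr}(e^{sA^\top}e^{tA})\to\sum_n(st)^n/n!^2$ in probability. Widely separated times again give (D2).

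**Example 14 (two subsystems).** Let $d$ be even, let $\tau$ be fixed, and let $R=\operatorname{diag}(I_{d/2},-I_{d/2})$. For $0<\varepsilon\le1/d$, put
$$M=R-\varepsilon\operatorname{diag}(1/d,2/d,\dots,1),\qquad A_i=O_iMO_i^\top\quad(i=1,2),$$
with independent Haar matrices $O_i$. The matrix $M$ is regular and has negative trace. It is $\tau$-diffuse: at times $\theta/\varepsilon$ with $\theta$ fixed, one block of $e^{\pm tM}$ is negligible and the computation of Example 13 applies to the other.

Let $R_i=O_iRO_i^\top$ and $J=R_1+R_2$. Then $J$ has trace zero and is almost surely invertible. Also $JR_i+R_iJ=J^2$, so
$$JA_i+A_iJ\succeq J^2-4\varepsilon I .$$
Choose a deterministic $\varepsilon=\varepsilon_d$ so small that the right side is positive definite with high probability. Then $x^\top Jx$ increases along every nonzero trajectory, and it is positive for some initial states. No signal stabilizes the system.

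## 6 Conclusion

For at least three randomly oriented symmetric subsystems with soft spectral edges, negative trace of one subsystem decides stabilizability with high probability, as long as the dwell time is small compared with the reciprocal of the edge spacing. Well above that scale, switching gains almost nothing.

We have not found the limiting law of the critical dwell time, or its order for non-normal ensembles. Nor have we treated discrete time at a fixed sampling period, where switching times can no longer be adjusted continuously.

## 7 Proofs of Main Results

### 7.1 The deterministic construction

**Lemma 15.** *Let $A_1,A_2,A_3$ be regular and the family be in general position. Let $X,Y$ be nonzero real decomposable $k$-vectors.*

*(i) On any walk visiting vertex 2, both $\langle v_k(A_1),\Phi X\rangle$ and $\langle Y,\Phi u_k(A_1)\rangle$ are nonzero for an open dense set of durations.*

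*(ii) Some timed walk, with any prescribed first and last vertices, has $\langle Y,\Phi X\rangle\ne0$.*

*(iii) If $k$ is twisted, some closed timed walk, with any prescribed first vertex, has $\langle Y,\Phi X\rangle=0$.*

*Proof.* (i) Write $X=\sum X_Ix_I$. With $\lambda_j$ the eigenvalues of $A_2$,
$$\langle v_k(A_1),e^{tA_2}X\rangle=\sum_IX_I\langle v_k(A_1),x_I\rangle\exp\Big(t\sum_{j\in I}\lambda_j\Big).$$
Since $X$ is decomposable, the sets $I$ with $X_I\ne0$ are the bases of a matroid. Choose a real linear functional $\varphi$ on $\mathbb C$ that separates the $\lambda_j$. A matroid with distinct weights $\varphi(\lambda_j)$ has a unique basis of maximal weight. The corresponding exponential cannot cancel, so the sum is not identically zero.

On a longer walk the pairing is analytic in all the durations, and it reduces to this sum when the other durations are set to zero. It is therefore nonzero on an open dense set. Transposition gives the second claim.

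(ii) By (i) and Fact 1, $\langle Y,e^{t_3A_2}e^{t_2A_1}e^{t_1A_2}X\rangle$ is not identically zero. Take a walk with the prescribed ends that visits $2,1,2$ in this order, and use analyticity as before.

(iii) Suppose that $A_i$, $i\le3$, has a pair at $k$. Use (ii) to choose timed walks leading into and out of vertex $i$, with matrices $Q,Q'$, such that $\langle v_k(A_i),QX\rangle\ne0$ and $\langle Y,Q'u_k(A_i)\rangle\ne0$. By Fact 1, $\langle Y,Q'e^{tA_i}QX\rangle$ vanishes at some $t>\tau$.

Otherwise consider $\Phi=Q'e^{sA_3}e^{tA_2}e^{sA_1}Q$. By (2), a positive multiple of $\langle Y,\Phi X\rangle$ converges as $s\to\infty$ to
$$\langle Y,Q'u_k(A_3)\rangle\,f_k(t)\,\langle v_k(A_1),QX\rangle .$$
Choose $Q,Q'$ by (ii) so that the outer factors are nonzero. For large $s$ the pairing takes both signs on $t>\tau$, so it has a zero there. In both cases the free ends of the connecting walks can be chosen to close the walk at the prescribed vertex. ∎

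**Proof of Theorem 4(i).** In Step 2 we have $g>0$, so $X,Y$ are real and decomposable. Lemma 15(iii) supplies $W'$.

Let $S_l=\chi_1+\dots+\chi_l$ and $W_n=W^nW'W^n$. Gelfand's formula gives $\limsup S_l(W_n)\le S_l(W)$ for every $l$. Taking determinants gives $\bar\chi(W_n)\to\bar\chi(W)$.

The operator $\wedge^k\Phi(W)^n$ is a multiple of $\langle Y,\cdot\rangle X$ plus a remainder of norm at most $\exp\big(n|W|(S_k(W)-g+o(1))\big)$. In $\wedge^k\Phi(W_n)$ the product of the two leading terms vanishes, by the choice of $W'$. Hence
$$\limsup S_k(W_n)\le S_k(W)-g/2,$$
and Step 3 is possible.

Since $\Psi\le gd^3/12$, each replacement multiplies $\Psi$ by at most $1-4/d^3$. Initially $\Psi\le d^2\max_i\|A_i\|/4$, and always $\chi_1-\bar\chi\le\Psi$. This gives the bound on the number of replacements. As $\varepsilon$ is arbitrary, $\beta_\tau=\beta_{\rm vol}$. ∎

**Proof of Theorem 4(ii).** We first show that any complete flag can be steered to any other, starting on leaving a given vertex and ending on entering a given vertex.

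Work in the ordered eigenbasis of $A_1$. Let $B_+$ and $B_-$ be the groups of invertible upper and lower triangular matrices. We use the standard Bruhat decomposition. The flow $e^{sA_1}$ on flags has a hyperbolic fixed point for each permutation $w$. Its stable and unstable manifolds are the orbits $\mathcal S_w=B_-w$ and $\mathcal U_w=B_+w$, and $\dim\mathcal U_w=\operatorname{codim}\mathcal S_w$ is the number $\ell(w)$ of inversions. Let $\pi_k$ be the transposition $(k,k+1)$. If $\ell(\pi_kw)=\ell(w)+1$, then
$$(\xi,x)\mapsto(I+\xi E_{k,k+1})\pi_kx\tag{5}$$
is a diffeomorphism from $\mathbb R\times\mathcal U_w$ onto $\mathcal U_{\pi_kw}$.

*One stage.* By Lemma 15(i), choose a connection from vertex 3 through vertex 2 to vertex 1 whose matrix $Q$ satisfies $\langle v_j(A_1),Qu_j(A_3)\rangle\ne0$ for all $j$. Put $h(t)=Qe^{sA_3}e^{tA_2}$. Its $j$th leading principal minor is $\langle v_j(A_1),h(t)u_j(A_1)\rangle$. After rescaling, this converges locally in $C^1$ to a nonzero multiple of $f_j(t)$ as $s\to\infty$. So for large $s$ the $k$th minor has a simple zero $t_*>\tau$ at which the other minors are nonzero.

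Near $t_*$, Gaussian elimination with one $2\times2$ block gives a smooth factorization
$$h(t)=b_-(t)\,(I+\xi(t)E_{k,k+1})\,\pi_k\,b_+(t),\qquad b_\pm(t)\in B_\pm,$$
with $\xi(t_*)=0\ne\xi'(t_*)$. Now $B_+$ preserves $\mathcal U_w$ and $B_-$ preserves $\mathcal S_{\pi_kw}$. By (5), the map $(t,x)\mapsto h(t)x$, $x\in\mathcal U_w$, therefore meets $\mathcal S_{\pi_kw}$ transversally.

*Induction.* Suppose that a disc of reachable flags, of dimension $\ell(w)$, meets $\mathcal S_w$ transversally on entering vertex 1. By the inclination lemma [13, Ch. 2], its images after long visits to vertex 1 contain discs converging in $C^1$ to any given compact disc in $\mathcal U_w$. Transverse intersections persist. Hence one stage produces a disc of reachable flags, of dimension $\ell(w)+1$, that meets $\mathcal S_{\pi_kw}$ transversally. This uses at most $2N$ visits.

Lemma 15(i) moves any initial flag into the open cell $\mathcal S_{\rm id}$, which starts the induction. After $\binom d2$ stages we reach a neighbourhood of the repelling flag $w_0$. One more visit to vertex 1 reaches any given point of the open cell $\mathcal U_{w_0}$.

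Let $(F_j)$ be the target flag. By Lemma 15(i), choose a last connection $Q'$ with $\langle F_{d-j}^\perp,Q'u_j(A_1)\rangle\ne0$ for all $j$. This says that the preimage of the target under $Q'$ lies in $\mathcal U_{w_0}$. The whole steering uses at most $2N\big(\binom d2+2\big)$ visits.

*The closed walk.* Let $A_i$ have least trace, and form $d$ flags from the cyclic shifts of an eigenbasis of $A_i$. Hold each flag for time $T$ at vertex $i$, then steer it to the next. This closed walk has at most $2Nd^3$ visits and fixes the first flag. Its eigenvalues are $c_je^{T\operatorname{tr}A_i}$, with $c_j\neq0$ independent of $T$, and its duration is $dT+O(1)$. Let $T\to\infty$. ∎

### 7.2 Curves in the Grassmannian

**Proof of Theorem 5.** The Hodge star preserves pairings, distances and uniform laws, so we may assume $k\le d/2$. Represent $V$ by a standard Gaussian $d\times k$ matrix $(V',v)$ with last column $v$. For a fixed plane $X$, the pairing $\langle V,X\rangle$ is a positive multiple of $v^\top n_X$. Here $n_X$ is a unit vector spanning $X\cap V'^\perp$, and it depends only on $V'$.

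*Orthant bound.* Suppose that planes $X_1,\dots,X_r$ satisfy
$$|n_{X_i}^\top n_{X_j}|\le\frac1{4r}\qquad(i\ne j).\tag{6}$$
Given $V'$, the Gaussian vector $(v^\top n_{X_j})_j$ has covariance between $\frac34I$ and $\frac54I$. Its density is thus at most $(5/3)^{r/2}$ times that of $N(0,\frac54I)$. So
$$\mathsf P\big(\text{all }\langle V,X_j\rangle\text{ have the same sign}\mid V'\big)\le2(2/3)^r.\tag{7}$$

*Pair bound.* Let $k\ge2$, $0<\eta\le1$ and $m=\operatorname{dist}(X,X')^2>0$. We claim that
$$\mathsf P\big(|n_X^\top n_{X'}|>\eta\big)\le C\sqrt k\,e^{-c\eta^2m}.\tag{8}$$
Choose orthonormal frames with $X^\top X'=\cos\Theta$, where $\Theta=\operatorname{diag}(\theta_i)$. In law,
$$V'^\top X=Z,\qquad V'^\top X'=Z':=Z\cos\Theta+Z''\sin\Theta,$$
with independent standard Gaussian $(k-1)\times k$ matrices $Z,Z''$. If $x,x'$ are unit kernel vectors of $Z,Z'$, then $|n_X^\top n_{X'}|=|x^\top(\cos\Theta)x'|$.

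By the linear Blaschke–Petkantschin formula [16, §7.2], $Z$ can be sampled as follows. Take $x$ uniform on the sphere and set $Zx=0$. Give $Z_0=Z|_{x^\perp}$ the standard Gaussian law weighted by $|\det Z_0|/\mathsf E|\det Z_0|$. Let $\mathsf P_0$ be the law without this weight.

Under $\mathsf P_0$, $|\det Z_0|$ is a product of independent chi variables $\zeta_1,\dots,\zeta_{k-1}$, where $\zeta_j$ has $j$ degrees of freedom. The identity $\mathsf E\zeta_j\,\mathsf E\zeta_{j+1}=j$ gives $(\mathsf E\zeta_j)^2\ge j^2/(j+1)$. So the weight has second moment at most $\prod_{j<k}(j+1)/j=k$. By Cauchy–Schwarz,
$$\mathsf P(\mathcal E)\le\sqrt{k\,\mathsf P_0(\mathcal E)}\quad\text{for every event }\mathcal E.\tag{9}$$

Under $\mathsf P_0$ and given $x$, the rows of $Z'$ are independent Gaussian vectors with covariance $I-bb^\top$, where $b=(\cos\Theta)x$. Hence $x'$ is proportional to $(I-bb^\top)^{-1/2}g$ for a standard Gaussian vector $g$. Let $g_1$ be the component of $g$ along $b$. Since $1-|b|^2=|(\sin\Theta)x|^2$,
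$$(b^\top x')^2\le\frac{g_1^2}{|(\sin\Theta)x|^2\,|g|^2}.$$

Write $x=z/|z|$ with $z$ standard Gaussian. As $\sum\sin^4\theta_i\le m\le k$, Chernoff's bound shows that
$$\sum_iz_i^2\sin^2\theta_i\ge m/2,\qquad|z|^2\le2k,\qquad|g|^2\ge k/2$$
outside an event of probability $Ce^{-cm}$. When these hold, $(b^\top x')^2\le8g_1^2/m$. Together with (9), this proves (8).

*Conclusion.* We may assume that $R$ is large, and then $k\ge R^2\ge2$. Let $r=\lfloor R^{2/5}\rfloor$. By continuity the path contains planes $X_1,\dots,X_r$ at distances $R/r,2R/r,\dots,R$ from one of its points. Their mutual distances are at least $R/r$. By (8), condition (6) fails with probability at most $Cr^2\sqrt k\exp(-cR^2/r^4)$. Adding (7) proves the theorem. ∎

The next lemma supplies the diameter.

**Lemma 16.** *Let $B$ be invertible, $1\le m\le\hat k$, and $s_{k-m+1}(B)\le\kappa s_{k+m}(B)$. Let $U$ be a uniform $k$-plane. Then, for every fixed $k$-plane $F$,*
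$$\mathsf P\big(\operatorname{dist}(BU,F)^2\le cm/\kappa^2\big)\le C\exp(-cm/\kappa^2).$$

*Proof.* We may assume $B=\operatorname{diag}(s_1,\dots,s_d)$. Put $D=m/(600\kappa^2)$.

First let $F$ be a coordinate plane $F_I$. Almost surely $U$ is the graph of a map $T:\mathbb R^I\to\mathbb R^{I^c}$. Then $BU$ is the graph of $B_{I^c}TB_I^{-1}$, whose singular values are the tangents of the principal angles with $F_I$. Choose sets of size $m$,
$$I'\subset I\cap[k-m+1,d],\qquad I''\subset I^c\cap[1,k+m].$$

The graph of the $I''\times I'$ block of $T$ is obtained by intersecting $U$ with $\{x_{I\setminus I'}=0\}$ and projecting to the coordinates $I'\cup I''$. Represent $U$ by a Gaussian matrix and condition on its rows in $I\setminus I'$. This shows that the block has the law of $Z_2Z_1^{-1}$, for independent standard Gaussian $m\times m$ matrices $Z_1,Z_2$.

The Gaussian singular value bounds [7, Theorem II.13], applied to $Z_1$ and to $\lceil m/4\rceil$ columns of $Z_2$, give
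$$\|Z_1\|\le3\sqrt m,\qquad s_{\lceil m/4\rceil}(Z_2)\ge\sqrt m/4$$
outside an event of probability $Ce^{-cm}$. Then at least $m/4$ principal angles have tangent at least $1/(12\kappa)$. Consequently
$$\mathsf P\big(\operatorname{dist}(BU,F_I)^2<D\big)\le Ce^{-cm}.\tag{10}$$

For general $F$ we bound $q=\mathsf P(\operatorname{dist}(BU,F)^2\le D/100)$. If $F$ is within $\sqrt D/2$ of a coordinate plane, (10) suffices. Suppose that it is not.

Let $P=P_F$, $p_i=P_{ii}$ and $\nu=\sum p_i(1-p_i)$. If $I$ indexes the $k$ largest $p_i$, then
$$\operatorname{dist}(F,F_I)^2=\sum_{i\in I}(1-p_i)=\sum_{i\notin I}p_i\le2\nu,$$
because either $p_i\ge\frac12$ throughout $I$ or $p_i\le\frac12$ throughout $I^c$. So $\nu\ge D/8$.

Let $\Sigma$ be a diagonal matrix of independent uniform signs. The law of $BU$ is invariant under $\Sigma$, so replacing $F$ by $\Sigma F$ does not change $q$. Condition on $U$ and take two independent copies of $\Sigma$. Jensen's inequality and the triangle inequality give
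$$q^2\le\mathsf P\big(\operatorname{dist}(\Sigma F,F)^2\le D/25\big).$$
Now
$$\operatorname{dist}(\Sigma F,F)^2=\sum_{i\ne j}(1-\Sigma_i\Sigma_j)P_{ij}^2$$
has mean $\nu$. Flipping $\Sigma_i$ changes it by at most $4p_i(1-p_i)$, and the squares of these bounds sum to at most $4\nu$. Since $D/25\le\nu/2$, the bounded differences inequality gives $q^2\le e^{-\nu/8}$. ∎

### 7.3 Random systems

**Proof of Theorem 7.** Condition on $(M_1,A_2,M_3)$. For $i=1,3$ we take $u_k(A_i)=O_iu_k(M_i)$ and $v_k(A_i)=O_iv_k(M_i)$, which are uniform planes. A nonzero linear functional on $\wedge^k\mathbb C^d$ is almost surely nonzero at a uniform real plane. Hence general position holds almost surely.

It remains to consider the indices $k$ at which all three matrices have gaps. For such $k$, the planes $U=u_k(A_1)$ and $V=v_k(A_3)$ are independent and uniform, and $f_k(t)=\langle V,X(t)\rangle$ with $X(t)=e^{tA_2}U$.

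*Indices with $\hat k\ge K$.* By (2), the plane $X(t)$ converges almost surely to $F=u_k(A_2)$. On the event in (D1), apply Lemma 16 with $B=e^{\tau A_2}$. It gives $\operatorname{dist}(X(\tau),F)^2\ge c\hat k^\delta$ outside an event of probability $C\exp(-c\hat k^\delta)$, with constants now depending on $\kappa$. The path on $(\tau,\infty)$ contains two points separated by at least half this distance.

Apply Theorem 5 conditionally on $U$. The probability that some index with $\hat k\ge K$ is not twisted is at most
$$C\sum_{j\ge K}\sqrt j\,\exp(-cj^{\delta/5}).\tag{11}$$
This tends to zero as $K\to\infty$, uniformly in $d$.

*Fixed $k$.* Fix $r$, take $B_1,\dots,B_r$ from (D2) with the plus sign, and represent $U$ by a standard Gaussian matrix. The matrix $U^\top B_i^\top B_jU$ has mean $\operatorname{tr}(B_i^\top B_j)I_k$. Each of its entries has variance at most $2\|B_i^\top B_j\|_F^2\le2\varepsilon^2$.

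Thus, as $\varepsilon\to0$, the Gram matrix of $(B_1U,\dots,B_rU)$ tends in probability to $I_{rk}$, uniformly in $d$. When it is close enough to $I_{rk}$, the planes $X(t_j)$ satisfy (6) for every choice of unit vectors in them. By (7),
$$\limsup_{d\to\infty}\mathsf P(k\text{ is not twisted})\le2(2/3)^r .$$
Since $r$ is arbitrary, this limit is zero.

*Fixed $d-k$.* The Hodge star satisfies $*(BU)=(\det B)\,B^{-\top}(*U)$. The preceding argument therefore applies with $-A_2^\top$ in place of $A_2$. We use (D2) with the minus sign, whose conditions are unchanged by transposition.

Letting $d\to\infty$ and then $K\to\infty$ shows that all indices are twisted with high probability.

*Simple zeros.* Suppose that the spectra are real. Up to nonzero factors independent of $t$, the functions $f_j(t)$ have the joint law of the leading principal minors $\Delta_j$ of $Z^\top e^{tA_2}S$. Here $S$ is an eigenvector matrix of $A_1$, and $Z$ is an independent standard Gaussian $d\times d$ matrix.

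The $\Delta_j$ are distinct irreducible polynomials. So the set where both $\Delta_1\cdots\Delta_{d-1}$ and its gradient vanish is a finite union of manifolds of codimension at least two. For each $t$ the map $Z\mapsto Z^\top e^{tA_2}S$ is a linear isomorphism. By parametric transversality, for almost every $Z$ the curve avoids these manifolds and crosses the rest of the zero set transversally. Thus all real zeros of $f_1\cdots f_{d-1}$ are simple. ∎

**Proof of Theorem 10.** By tightness we may work on an event where every $\Gamma$ is bounded by a constant. Put
$$Z_i(t)=\sum_je^{-t(\lambda_1^i-\lambda_j^i)}.$$

(i) By Theorem 7 it suffices to show that $A_2$ is $\tau$-diffuse. Since $\tau=o(L)$, (E2) gives (D1) with $\kappa=2$.

By (E1), $Z_2(t)$ is comparable to $(L/t)^p$ for $1\le t\le L$. Let $B(t)=e^{tA_2}/\|e^{tA_2}\|_F$. For $1\le s\le t\le L/2$,
$$\|B(t)\|^2=\frac1{Z_2(2t)}\le C\Big(\frac tL\Big)^p,\qquad \operatorname{tr}B(s)B(t)=\frac{Z_2(s+t)}{\sqrt{Z_2(2s)Z_2(2t)}}\le C\Big(\frac st\Big)^{p/2}.$$
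Given $r$, take $t_j=(\tau+1)q^j$, where $q^{r+1}=L/(\tau+1)\to\infty$. These times give (D2). The other sign follows in the same way from the lower edge.

(ii) Now (E1) gives
$$Z_i(\tau)-1\le\sum_{j\ge1}\exp\big(-\tau j^{1/p}/(\Gamma L)\big)\to0 .$$
Let $D_i(t)=\operatorname{diag}\big(e^{-t(\lambda^i_1-\lambda^i_j)}\big)_j$. For an edge $(i,l)$, write
$$Q_{li}=\sqrt d\,D_l(\tau/2)\,O_l^\top O_i\,D_i(\tau/2)=\xi\,e_1e_1^\top+E,$$
where $\xi$ is the $(1,1)$ entry. Given the spectra, $\mathsf E\|E\|_F^2=Z_i(\tau)Z_l(\tau)-1\to0$, while $\xi$ converges in law to $N(0,1)$. The number of edges is fixed, so with high probability
$$|\xi|\ge\max\big(4\|E\|,\,2/\sqrt d\big)\quad\text{on every edge.}$$

Consider the cone $\mathcal C=\{(x_1,x'):|x'|\le|x_1|\}$. For $x\in\mathcal C$ we have $|Ex|\le\frac12|\xi||x_1|$. Hence $d^{-1/2}Q_{li}$ preserves $\mathcal C$ and multiplies $|x_1|$ by at least $1/d$. For $t>\tau$, the matrix $D_i(t-\tau)$ preserves both $\mathcal C$ and $x_1$.

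Let $W$ be any closed timed walk with $n$ visits. Then $\Phi(W)$ is similar to the ordered product of the matrices
$$e^{t_j\lambda_1^{i_j}}\,d^{-1/2}Q_{i_{j+1}i_j}\,D_{i_j}(t_j-\tau),\qquad i_{n+1}=i_1 .$$
Iterating this product on $e_1$ gives $\rho(\Phi(W))\ge d^{-n}e^{\alpha|W|}$. Since $n\le|W|/\tau$, we get $\beta_\tau\ge\alpha-(\log d)/\tau$. The upper bound is (4). ∎

**Proof of Proposition 9.** Let $\mu$ be the limiting eigenvalue law, and let $\mathcal N(J)$ count the eigenvalues in an interval $J$. We first show that in both models
$$|\mathsf E\mathcal N(J)-d\mu(J)|\le C,\qquad\mathsf P\big(|\mathcal N(J)-d\mu(J)|>\tfrac12d\mu(J)\big)\le Ce^{-cd\mu(J)}.\tag{12}$$
For independent eigenvalues this is Chernoff's bound.

For the GOE we compare with the Gaussian unitary ensemble (GUE), as in [6]. Let $X=\mathcal N(J)$. Let $X'$ be the count for an independent real symmetric matrix of size $d+1$ with the same weight $e^{-d\operatorname{tr}H^2}$. Cauchy interlacing gives $|\mathsf EX-\mathsf EX'|\le1$.

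By [8], the even-numbered points in the union of the two spectra have the law of the spectrum of the GUE of size $d$ with limiting support $[-1,1]$. Its count $Y$ therefore satisfies $|X+X'-2Y|\le1$. By [9], $|\mathsf EY-d\mu(J)|\le C$, which gives the first part of (12).

The GUE is determinantal, so $Y$ has the law of a sum of independent Bernoulli variables (see [6]). For $|\theta|\le\frac12$, Jensen's inequality then yields
$$\mathsf Ee^{\theta(X-\mathsf EX)}\le\mathsf Ee^{\theta(X+X'-\mathsf EX-\mathsf EX')}\le e\,\mathsf Ee^{2\theta(Y-\mathsf EY)}\le e^{1+4\theta^2\mathsf EY}.$$
Taking $\theta=\pm1/16$ gives the second part.

In both models $L(\lambda_1-1,\lambda_2-1)$ converges in law to a pair of almost surely distinct points, and the same holds at the lower edge. For the GOE this is [14, Theorem 1.1], the eigenvalues of the stochastic Airy operator being simple. For independent eigenvalues it is the Poisson limit for extreme values.

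Divide $[-1,1]$ into $n=\lceil L\rceil$ equal intervals $J_1,\dots,J_n$, numbered from the right, and put $i^*=\min(i,n+1-i)$. Then $d\mu(J_i)$ is comparable to $(i^*)^{p-1}$. Since $p>1$, the error probabilities in (12) are summable. So, with probability as close to one as we wish when $K$ is large, every $J_i$ with $i^*\ge K$ contains a number of eigenvalues comparable to $(i^*)^{p-1}$. For fixed $K$, the number of remaining eigenvalues is tight by (12).

Summing these counts shows that $L(1-\lambda_j)$ is comparable to $j^{1/p}$ once $j$ exceeds a tight bound, and likewise at the lower edge. The edge limits cover the remaining indices, and (E1) follows.

Finally, for large $\hat k$ the eigenvalue $\lambda_k$ lies in some $J_i$ with $i^*$ comparable to $\hat k^{1/p}$. Each of $J_{i-1}$ and $J_{i+1}$ then contains at least $c\hat k^{(p-1)/p}$ eigenvalues. This gives (E2) for any $0<\delta<(p-1)/p$. For bounded $\hat k$, (E2) follows from (E1). ∎

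## References

[1] L. Arnold, H. Crauel and V. Wihstutz. Stabilization of linear systems by noise. *SIAM J. Control Optim.*, 21:451–461, 1983.

[2] F. Boarotto and M. Sigalotti. Dwell-time control sets and applications to the stability analysis of linear switched systems. arXiv:1902.03757.

[3] J. Bochi and I. D. Morris. Continuity properties of the lower spectral radius. *Proc. London Math. Soc.*, 110:477–509, 2015.

[4] P. Bürgisser and A. Lerario. Probabilistic Schubert calculus. arXiv:1612.06893.

[5] E. V. Castelani, J. A. N. Cossich, A. J. Santana and E. C. Viscovini. Invariant cones for semigroups and controllability of bilinear control systems. arXiv:2107.11475.

[6] S. Dallaporta. Eigenvalue variance bounds for Wigner and covariance random matrices. arXiv:1203.1597.

[7] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland, 2001.

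[8] P. J. Forrester and E. M. Rains. Interrelationships between orthogonal, unitary and symplectic matrix ensembles. In *Random Matrix Models and Their Applications*. Cambridge University Press, 2001.

[9] F. Götze and A. Tikhomirov. The rate of convergence for spectra of GUE and LUE matrix ensembles. *Cent. Eur. J. Math.*, 3:666–704, 2005.

[10] A. Kundu, N. Balachandran and D. Chatterjee. Deterministic and probabilistic algorithms for stabilizing discrete-time switched linear systems. arXiv:1405.1857.

[11] D. Liberzon. *Switching in Systems and Control*. Birkhäuser, 2003.

[12] S. O'Rourke and B. Touri. Controllability of random systems: universality and minimal controllability. arXiv:1506.03125.

[13] J. Palis and W. de Melo. *Geometric Theory of Dynamical Systems*. Springer, 1982.

[14] J. A. Ramírez, B. Rider and B. Virág. Beta ensembles, stochastic Airy spectrum, and a diffusion. *J. Amer. Math. Soc.*, 24:919–944, 2011.

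[15] L. A. B. San Martin and P. A. Tonelli. Semigroup actions on homogeneous spaces. *Semigroup Forum*, 50:59–88, 1995.

[16] R. Schneider and W. Weil. *Stochastic and Integral Geometry*. Springer, 2008.

[17] Z. Sun and S. S. Ge. *Switched Linear Systems: Control and Design*. Springer, 2005.

[18] W. Xiang and J. Xiao. Stabilization of switched continuous-time systems with all modes unstable via dwell time switching. *Automatica*, 50:940–945, 2014.
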